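\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quantum Neighborhood Preserving Embedding in linear and sublinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neighborhood Preserving Embedding (NPE) maps the $m$ rows of a data matrix $X\in\mathbb{R}^{m\times n}$ linearly to a few dimensions while retaining the way each point is reconstructed from its neighbors. Pan et al.\ [Chin.\ Phys.\ B 31, 060304 (2022)] prepare the columns of the transformation matrix as quantum states in time $\tO(m^{3/2})$ when the other parameters are polylogarithmic. Their cost grows as $\epsilon^{-4}$ with the error $\epsilon$. We prepare the same states, from the same input, in time $\tO(\sqrt{m\rank X})$ and with polylogarithmic dependence on $1/\epsilon$. The time is thus $\tO(m)$ for any rank and $\tO(\sqrt m)$ for polylogarithmic rank. The algorithm also solves the generalized eigenproblem of NPE itself, without the spectral regression approximation. We prove that $\Omega(m)$ quantum queries are necessary in general, and that the generalized eigenproblem needs $\Omega(\sqrt m/\log m)$ queries even when $n=O(\log m)$. Classical algorithms with sample-and-query access need $\Omega(m^2)$ queries, so the algorithm has a provable quadratic speedup.
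\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for factoring \cite{Shor}, search \cite{Grover} and linear systems \cite{HHL} have prompted a search for speedups in data analysis. Dimensionality Reduction (DR) is a natural target, since many DR methods end in an eigenproblem. One of them is Neighborhood Preserving Embedding (NPE) \cite{NPE}, the linear counterpart of Locally Linear Embedding \cite{LLE}. Its matrix is not part of the input. It is defined through the neighbors of every data point, and finding them can cost more than solving the eigenproblem.

Quantum versions are known for principal component analysis \cite{LMR}, discriminant analysis \cite{CD} and Locally Linear Embedding \cite{HSLW}. Among other graph-based methods, Kerenidis and Landman \cite{KL} access a similarity graph through coherent distance estimates in order to perform spectral clustering. Apers and de Wolf \cite{AdW} sparsify a dense graph on $m$ vertices in time $\tO(m^{3/2})$. The recent diffusion-map algorithms of Qian and Li \cite{QL} start from a supplied block-encoding of the graph.

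For NPE, a variational proposal of Liang et al.\ \cite{Liang} was followed by the complete algorithm of Pan et al.\ \cite{Pan}. On $m$ points it runs in time
\begin{equation}\label{eq:pan}
\tO\!\left(h^2m^{3/2}k^{1/2}+\frac{d\,h^2mk^2\kappa_C\kappa^2}{\epsilon^4\epsilon_0^2}\right),
\end{equation}
where $\epsilon$ is the error and the other parameters are recalled in Sec.~\ref{sec:alg}. To our knowledge this is still the best bound. The later algorithm of Li et al.\ \cite{Li} for an exponential variant of NPE takes its weights from the subroutines of \cite{Pan}. The time $\tO(m)$ quoted there for the weights is their cost once the neighbors are known. Three questions remain. (1) Can the cost $m^{3/2}$ of listing all neighbors be avoided? (2) Can the polynomial dependence on $1/\epsilon$ be removed? (3) How fast can any quantum or classical algorithm be?

In this paper, we answer the first two questions positively and determine the optimal quantum dependence on $m$. When the other parameters are polylogarithmic, our algorithm takes time $\tO(\sqrt{m\rank X})$, where $X$ is the data matrix (Theorem~\ref{thm:main}). The neighborhood graph is never stored. A neighbor list is found in superposition, used and erased whenever the weight matrix is applied. This costs $\tO(\sqrt m)$, and only $\tO(\sqrt{\rank X})$ applications are needed. The weights, including their normalization, come from one augmented least-squares problem. This keeps them in the amplitudes and removes the tomography of \cite{Pan}. We also prove a quantum lower bound $\Omega(m)$ and a classical lower bound $\Omega(m^2)$ (Theorem~\ref{thm:full}). For the generalized eigenproblem in logarithmic dimension we prove a quantum lower bound $\Omega(\sqrt m/\log m)$ (Theorem~\ref{thm:low}).

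Sec.~\ref{sec:review} recalls NPE. Secs.~\ref{sec:A}, \ref{sec:B} and \ref{sec:C} treat the neighbors, the weights and the transformation matrix, and Sec.~\ref{sec:D} gives the main theorem and the comparison with Eq.~\eqref{eq:pan}. The lower bounds are stated in Sec.~\ref{sec:lower} and proved in the appendices. Sec.~\ref{sec:end} concludes.

\section{Review of the classical NPE}\label{sec:review}

Let $X\in\mathbb{R}^{m\times n}$ have rows $\x_1,\dots,\x_m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $X^+$ for the pseudoinverse, and $\Pi=XX^+$ for the projector onto the column space of $X$. NPE produces a matrix $(\va_1,\dots,\va_d)\in\mathbb{R}^{n\times d}$ in three steps.

Step 1: Neighbors. As in \cite{Pan}, fix a radius $r$ and put $Q_i=\{j\ne i:\|\x_i-\x_j\|\le r\}$. This relation is symmetric.

Step 2: Weights. Let $G_i$ have the columns $\x_i-\x_j$ for $j\in Q_i$, and let $C_i=G_i^TG_i$. The vector $W_i=(W_{ij})_{j\in Q_i}$ is the shortest minimizer of
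\begin{equation}\label{eq:W}
\|G_i\mathbf{w}\|^2\quad\text{subject to}\quad \one^T\mathbf{w}=1 .
\end{equation}
If $\one$ lies in the range of $C_i$, this is the vector $C_i^+\one/(\one^TC_i^+\one)$ used in \cite{Pan}. We will not need that condition. Put $W_{ij}=0$ for $j\notin Q_i$, and let $D=I-W$ and $M=D^TD$.

Step 3: Transformation matrix. The \emph{generalized eigenproblem} (GE) of \cite{NPE} asks for the solutions of
\begin{equation}\label{eq:GE}
X^TMX\va=\lambda X^TX\va
\end{equation}
in the row space of $X$ with the $d$ smallest nonzero eigenvalues. For $\z=X\va$, Eq.~\eqref{eq:GE} reads $\Pi M\Pi\z=\lambda\z$. \emph{Spectral regression} (SR) \cite{SR}, the version solved in \cite{Pan}, uses eigenvectors of $M$ instead and fits them by ridge regression with a parameter $\alpha\ge0$.

To treat both versions together, put
\[
B=D\ \ \text{for SR},\qquad B=D\Pi,\ \alpha=0\ \ \text{for GE}.
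\]
Let $\sigma_1\le\sigma_2\le\cdots$ be the nonzero singular values of $B$, with right singular vectors $\z_1,\z_2,\dots$. In both versions the output is
\begin{equation}\label{eq:K}
\va_j=K\z_j,\qquad K=(X^TX+\alpha I)^+X^T,
\end{equation}
for $1\le j\le d$. The quantum task is to prepare the states $\ket{\va_j}=\va_j/\|\va_j\|$.

\section{Quantum algorithm for NPE}\label{sec:alg}

The input model is that of \cite{Pan}. The matrix $X$ is held in the QRAM data structure of \cite{KP}. It provides $\|X\|_F$, coherent queries to the entries and the row norms, and the maps
\begin{align*}
U_X&:\ket{i}\ket{0}\mapsto\ket{i}\ket{\x_i},\\
V_X&:\ket{0}\mapsto\|X\|_F^{-1}\textstyle\sum_i\|\x_i\|\,\ket{i},
\end{align*}
with their inverses and controlled versions. The unitary used for row $i$ depends only on $\x_i$, and $V_X$ depends only on the row norms. \emph{Time} is the number of oracle calls plus one- and two-qubit gates. As usual, rotation angles that depend only on the parameters are precomputed.

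The algorithm is given positive parameters with the following properties.
\begin{enumerate}
\item[(A1)] $\|\x_i\|\le h$ and $1\le|Q_i|\le k\le m$. No distance between data points lies in $(r,r+\gamma)$.
\item[(A2)] The nonzero eigenvalues of $C_i+r^2\one\one^T$ are at least $s^2$, and $\sqrt k\,\|W_i\|\le\omega$.
\item[(A3)] The nonzero singular values of $X$ lie in $[\mu,\kappa\mu]$, and $\|\Pi\z_j\|\ge\beta$ for $j\le d$. For GE, $\beta=1$.
\item[(A4)] $\sigma_{j+1}-\sigma_j\ge\Delta$ for $0\le j\le d$. Here $\sigma_0=0$, and $\sigma_{d+1}=\infty$ if $\rank B=d$.
\end{enumerate}
We choose them so that $s\le r\le h$, $\gamma\le h$ and $\Delta\le1$. Since $\one^TW_i=1$, we have $\omega\ge1$. Sec.~\ref{sec:D} relates these conditions to those of \cite{Pan}. Define
\begin{equation}\label{eq:R}
\kappa_F=\frac{\|X\|_F}{\mu}\le\kappa\sqrt{\rank X},\quad
R=\min\Big\{m,\frac{\kappa_F^2}{\beta^2}\Big\}.
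\end{equation}
The notation $\tO$ hides factors polylogarithmic in $m$, $n$, $1/\epsilon$, $h/\gamma$, $h/s$, $\omega$, $\kappa$, $1/\beta$ and $1/\Delta$. Each subroutine has an error parameter $\eta$, and a factor $\polylog(1/\eta)$ in its cost is also suppressed. Arithmetic is carried out to a precision that is absorbed in $\eta$.

\subsection{Quantum algorithm to list neighbors in superposition}\label{sec:A}

Let $L_i$ be the increasing list of the elements of $Q_i$, padded to $k$ slots.

\begin{lemma}\label{lem:list}
The map $\ket{i}\ket{y}\mapsto\ket{i}\ket{y\oplus L_i}$ can be implemented with error $\eta$ in time $\tO(T_L)$, where $T_L=(h/\gamma)\sqrt{mk}$.
\end{lemma}

It is known that all marked items can be found with few gates as well as few queries \cite{AGN}. We include a short argument that suffices here.

\subsubsection{Algorithm details}

With $U_X$ and a rotation controlled by $\|\x_i\|$, we prepare $\x_i/h$ on a flagged branch. Subtracting two such preparations with one extra qubit gives
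\begin{equation}\label{eq:diff}
\ket{i,j}\ket{0}\mapsto\ket{i,j}\Big(\ket{0}\otimes\frac{\x_i-\x_j}{2h}+\ket{\mathrm{rest}}\Big),
\end{equation}
where $\ket{\mathrm{rest}}$ has a nonzero flag. Amplitude estimation \cite{BHMT} finds the norm of the flagged branch within $\gamma/(6h)$ from $O(h/\gamma)$ uses of this circuit. By (A1), this decides whether $j\in Q_i$. Majority voting reduces the failure probability to $\eta$.

Fix a prime $p\in[m,2m]$. Cut $\mathbb{Z}_p$ into at most $2k$ intervals of length at most $l=\lceil p/(2k)\rceil$. Repeat the following $O(\log(k/\eta))$ times.
\begin{enumerate}
\item Choose a uniformly random affine permutation $\pi$ of $\mathbb{Z}_p$.
\item For each interval, run Grover search, tuned for one solution, for an index $j\in Q_i$ with $\pi(j)$ in that interval. Test the result and keep it if it is a neighbor.
\end{enumerate}
Finally, sort the indices found and remove repetitions.

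\subsubsection{Complexity analysis}

Two given indices fall in the same interval with probability at most $(l-1)/(p-1)\le1/(2k)$. A given neighbor is therefore the only one in its interval with probability at least $1/2$, and a round finds it with constant probability. All neighbors are found except with probability $\eta$. A round makes $O(k\sqrt l)=O(\sqrt{mk})$ tests, and sorting networks add $\tO(k)$ gates.

Suppose a circuit controlled by a basis input returns the value of a function with failure probability $\eta$. Running it, copying the value and undoing it implements the oracle of that function within $2\sqrt\eta$ in operator norm, for ancillas initialized to zero. Apply this first to the distance test and then to the whole procedure, with measurements deferred. The errors of the calls add, so rescaling $\eta$ proves Lemma~\ref{lem:list}.\hfill$\square$

\subsection{Quantum algorithm to apply the weight matrix $W$}\label{sec:B}

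We use one definition and two lemmas. Rectangular matrices are padded with zeros.

\begin{definition}
A matrix $A$ with $\|A\|\le\nu$ is \emph{$(\nu,T)$-encoded} if for every $\eta>0$ there is a circuit of time $\tO(T)$ whose top-left block is within $\eta$ of $A/\nu$.
\end{definition}

One extra rotation can always increase $\nu$. The oracles $U_X$ and $V_X$ show that $X$ is $(\|X\|_F,1)$-encoded \cite{KP,GSLW}.

\begin{lemma}[\cite{GSLW,LC}]\label{lem:calc}
Let the real matrices $A$ and $A'$ be $(\nu,T)$- and $(\nu',T')$-encoded.
\begin{enumerate}
\item[(i)] $A^T$ is $(\nu,T)$-encoded, $AA'$ is $(\nu\nu',T+T')$-encoded, and $A\pm A'$ is $(\nu+\nu',T+T')$-encoded.
\item[(ii)] If $\|A\|\le b$, then $A$ is $(2b,T(1+\nu/b))$-encoded.
\item[(iii)] If $A\neq0$ and its nonzero singular values are at least $b$, then $A^+$ is $(2/b,T\nu/b)$-encoded and $AA^+$ is $(1,T\nu/b)$-encoded.
\item[(iv)] If $A$ is symmetric, then $e^{iAt}$ is $(1,T(1+\nu|t|))$-encoded.
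\end{enumerate}
The new circuits use the given ones as black boxes and otherwise depend only on the stated parameters.
\end{lemma}

These are Lemmas 52 and 53 and Theorems 30, 31, 41 and 58 in the full version of \cite{GSLW}. Lemma 22 there covers inexact encodings: an error $\eta$ changes a singular value transformation of degree $q$ by at most $4q\sqrt\eta$.

A linear-system solver would give only the direction of $W_i$. To apply $W$ coherently, we need every row at its correct scale. The next identity supplies it.

\begin{lemma}\label{lem:aug}
Let $H_i=\binom{G_i}{r\one^T}$, let $\e$ be the last standard basis vector of $\mathbb{R}^{n+1}$, and let $\theta_i=\e^TH_iH_i^+\e$. Then
\[
\tfrac12\le\theta_i\le1,\qquad rH_i^+\e=\theta_iW_i .
\]
\end{lemma}

\begin{proof}
The vector $H_i^+\e$ is the shortest minimizer of
\[
\|H_i\mathbf{u}-\e\|^2=\|G_i\mathbf{u}\|^2+(r\one^T\mathbf{u}-1)^2 .
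\]
Let $\rho=\|G_iW_i\|^2$. Putting all the weight on one neighbor shows that $\rho\le r^2$. On the hyperplane $r\one^T\mathbf{u}=\theta$, the minimum is $\theta^2\rho/r^2+(\theta-1)^2$. This is smallest exactly at $\theta=r^2/(r^2+\rho)\in[1/2,1]$. The minimizers on that hyperplane are $\theta/r$ times those of Eq.~\eqref{eq:W}. Hence $H_i^+\e=\theta W_i/r$, and multiplying by $\e^TH_i=r\one^T$ gives $\theta_i=\theta$.
\end{proof}

Since $H_i^TH_i=C_i+r^2\one\one^T$, condition (A2) gives $\|H_i^+\|\le1/s$. Thus $\|W_i\|\le2r/s$, and we may assume that
\begin{equation}\label{eq:omega}
\omega\le2r\sqrt k/s .
\end{equation}
The rest of this subsection proves the following statement.

\begin{lemma}\label{lem:W}
$W$ is $(8\omega,T_W)$-encoded, where
\[
T_W=T_L+\frac{hrk^2}{s^2\omega}.
\]
\end{lemma}

\subsubsection{Algorithm details}

Define two linear maps by
\[
P\ket{i}=\sum_{j\in Q_i}W_{ij}\ket{i}\ket{j},\qquad
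P'\ket{j}=\sum_{i\in Q_j}\ket{i}\ket{j}.
\]
By the symmetry of the neighbor relation, $W=P^TP'$. We encode $P$ in three stages.
\begin{enumerate}
\item Compute $L_i$ by Lemma~\ref{lem:list}.
\item With $(i,L_i)$ as a control, encode the vector $W_i=\theta_i^{-1}\,rH_i^+\e$ in a register indexed by the slots of $L_i$.
\item Replace each occupied slot $t$ by its entry $L_i(t)$, and erase $L_i$.
\end{enumerate}
The replacement is reversible because the entries are distinct. The map $P'$ is encoded in the same way, with the indicator vector of the occupied slots in place of $W_i$.

\subsubsection{Complexity analysis}

Fix the control $(i,L_i)$. Given a slot $\ket{t}$, we fetch $j=L_i(t)$ with $\tO(k)$ gates, apply Eq.~\eqref{eq:diff}, and erase $j$. An empty slot sets a failure flag. Projecting the slot register onto the uniform superposition leaves the block $G_i/(2h\sqrt k)$. The row $r\one^T$ is obtained likewise, with normalization $r\sqrt k$. So $H_i$ is $(3h\sqrt k,k)$-encoded.

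Put $T_0=hk^{3/2}/s$. By Lemma~\ref{lem:calc}(iii), the vector $rH_i^+\e$ is $(2r/s,T_0)$-encoded and the scalar $\theta_i$ is $(1,T_0)$-encoded. Since $\theta_i\ge1/2$, the same rule shows that $\theta_i^{-1}$ is $(4,T_0)$-encoded.

Lemma~\ref{lem:aug} gives $\|rH_i^+\e\|\le\omega/\sqrt k$. By Lemma~\ref{lem:calc}(ii) and Eq.~\eqref{eq:omega}, this vector is therefore
\[
\Big(\frac{2\omega}{\sqrt k},\ T_0\frac{r\sqrt k}{s\omega}\Big)\text{-encoded}.
\]
Multiplying by $\theta_i^{-1}$ encodes $W_i$ with normalization $8\omega/\sqrt k$ in time $\tO(hrk^2/(s^2\omega))$.

This circuit is the same for all $i$ and is block diagonal in the control, so its error bound also holds on superpositions. Lemma~\ref{lem:list} is called only twice. Thus $P$ is $(8\omega/\sqrt k,T_W)$-encoded and $P'$ is $(\sqrt k,T_L)$-encoded. Lemma~\ref{lem:calc}(i) now proves Lemma~\ref{lem:W}.\hfill$\square$

\subsection{Quantum algorithm to prepare the transformation matrix}\label{sec:C}

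By Lemmas~\ref{lem:calc} and \ref{lem:W}, $D$ is $(9\omega,T_W)$-encoded and $D\Pi$ is $(9\omega,T_W+\kappa_F)$-encoded. Consider
\[
\overline B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.
\]
Its positive eigenvalues are the $\sigma_j$. The corresponding eigenvectors are $\ket{\psi_j}=(\ket{0}\ket{\mathbf{u}_j}+\ket{1}\ket{\z_j})/\sqrt2$, where $\mathbf{u}_j=B\z_j/\sigma_j$.

Put $\delta=\Delta/10$. Phase estimation, based on Lemma~\ref{lem:calc}(iv) and boosted by taking a median, estimates the eigenvalues of $\overline B$ within $\delta$. Its time is $\tO(T_E)$, where
\begin{equation}\label{eq:TE}
T_E=\frac1\Delta\Big(\frac{\omega h}{\gamma}\sqrt{mk}+\frac{hrk^2}{s^2}+\omega\kappa_F\Big)
\end{equation}
and the last term is omitted for SR. This circuit implements, within error $\eta$, a unitary $E$ with two exact properties. It acts on a work register under the control of the eigenspaces of $\overline B$. On a fresh work register, the estimate it writes is always within $\delta$ of the eigenvalue. (To obtain $E$, rotate away the small failure amplitude separately for each eigenspace.) We analyze the algorithm with $E$ and add up the errors in Sec.~\ref{sec:D}.

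\subsubsection{Algorithm details}

The algorithm has two stages.
\begin{enumerate}
\item Obtain one copy of each of $\ket{\psi_1},\dots,\ket{\psi_d}$, together with estimates of their eigenvalues.
\item Convert each copy into $\ket{\va_j}$.
\end{enumerate}
Stage 1 combines the search for $d$ minima \cite{DHHM} with bisection over a spectral threshold, as in \cite{LT,CGW}. We need two more lemmas. A \emph{test} for a projector is a unitary that flips a flag qubit exactly on its range.

\begin{lemma}[Fixed-point amplification \cite{YLC}]\label{lem:fp}
Let $\ket\phi$ be a state, $\Gamma$ a projector, and $0<b\le1$. With $O(b^{-1}\log(2/\eta))$ tests for $\ket\phi\bra\phi$ and $\Gamma$, one copy of $\ket\phi$ can be turned into a state in the span of $\Gamma\ket\phi$ and $(I-\Gamma)\ket\phi$ with the following property. If $\|\Gamma\ket\phi\|\ge b$, it is within $\eta$ of $\Gamma\ket\phi/\|\Gamma\ket\phi\|$, up to a phase.
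\end{lemma}

\begin{lemma}\label{lem:K}
The matrix $K$ is $(\nu,\kappa_F)$-encoded for a number $\nu$ such that $\|K\z\|\ge\nu\|\Pi\z\|/(8\kappa)$ for all $\z$.
\end{lemma}

\begin{proof}
A singular value $t\in[\mu,\kappa\mu]$ of $X$ gives the singular value $t/(t^2+\alpha)$ of $K$. It suffices to bound this below by $\nu/(8\kappa)$. We apply Lemma~\ref{lem:calc} in three cases.

If $\alpha\le\mu^2$, write $K=X^+(I+\alpha (X^+)^TX^+)^{-1}$. The matrix being inverted is $(5,\kappa_F)$-encoded and has singular values at least $1$. So $\nu=4/\mu$ is available, and $t/(t^2+\alpha)\ge1/(2\kappa\mu)$.

If $\mu^2<\alpha\le\kappa^2\mu^2$, then $K$ consists of the first $m$ columns of $\binom{X}{\sqrt\alpha I}^+$. The stacked matrix is $(\|X\|_F+\sqrt\alpha,1)$-encoded and has singular values at least $\sqrt\alpha$. So $\nu=2/\sqrt\alpha$ is available. Since $t/\sqrt\alpha\in[1/\kappa,\kappa]$, we have $t/(t^2+\alpha)\ge1/(2\kappa\sqrt\alpha)$.

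If $\alpha>\kappa^2\mu^2$, use that $X$ is $(2\kappa\mu,\kappa_F)$-encoded. Then $X^TX+\alpha I$ is $(5\alpha,\kappa_F)$-encoded and has singular values at least $\alpha$. So $\nu=4\kappa\mu/\alpha$ is available, and $t/(t^2+\alpha)\ge\mu/(2\alpha)$.
\end{proof}

We now describe stage 1. Its initial state is
\[
\ket\xi=\begin{cases}
m^{-1/2}\sum_i\ket{i}\ket{i},&R=m,\\[2pt]
\|X\|_F^{-1}\sum_{i,c}X_{ic}\ket{i}\ket{c},&R<m.
\end{cases}
\]
Either state is prepared in time $\tO(1)$. The weight of $\z_j$ in the first register is $1/m$ in the first case and $\|X^T\z_j\|^2/\|X\|_F^2\ge\beta^2/\kappa_F^2$ in the second. Hence $\ket1\ket\xi$ has weight at least $1/(2R)$ on each $\ket{\psi_j}$ with $j\le d$.

For a threshold $\tau$, the procedure $\mathrm{Collect}(\tau)$ keeps a record of estimates, initially empty. Call an estimate \emph{admissible} if it lies in $[\Delta/2,\tau]$ and differs by more than $2\delta$ from every recorded one. For $t=0,\dots,d-1$, the procedure does the following.
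\begin{enumerate}
\item[(a)] Apply Lemma~\ref{lem:fp} to $E\ket1\ket\xi\ket0$, where $\Gamma$ selects the admissible estimates and $b=\sqrt{(d-t)/(2R)}$.
\item[(b)] Measure the estimate. If it is admissible, record it and keep the register on which $\overline B$ acts. Otherwise report failure.
\end{enumerate}
Start with $\tau_-=0$ and with $\tau_+$ the least multiple of $\delta$ above $9\omega+\delta$. Run $\mathrm{Collect}(\tau_+)$, and abort if it fails. Then bisect over the multiples of $\delta$. A success at $\tau$ sets $\tau_+=\tau$, and a failure sets $\tau_-=\tau$. When $\tau_+=\tau_-+\delta$, return the registers from the successful run at $\tau_+$, ordered by their estimates $\tilde\sigma_1<\dots<\tilde\sigma_d$.

In stage 2, let $U$ encode $K(\bra1\otimes I)$ as in Lemma~\ref{lem:K}. For each $j$, apply Lemma~\ref{lem:fp} to $\ket\phi=U\ket0\ket{\psi_j}$, where $\Gamma$ selects the encoded block and $b=\beta/(12\kappa)$. To test for $\ket\phi$, undo $U$. Then check that its ancillas are zero and that $E$ gives an estimate within $2\delta$ of $\tilde\sigma_j$. Finally undo $E$ and redo $U$. The search of stage 1 is not repeated.

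\subsubsection{Complexity analysis}

We establish two facts about $\mathrm{Collect}(\tau)$.

First, suppose that $\tau\ge\sigma_d+\delta$. Every estimate of $\sigma_1,\dots,\sigma_d$ then lies in $[\Delta/2,\tau]$. A recorded value can exclude an estimate of $\sigma_j$ only if it is within $3\delta$ of $\sigma_j$. Since $6\delta<\Delta$, it affects at most one $j\le d$. So in round $t$, at least $d-t$ of these eigenvalues give admissible estimates with certainty. The hypothesis of Lemma~\ref{lem:fp} holds, and the procedure succeeds except with probability $O(d\eta)$.

Second, suppose that $\tau<\sigma_{d+1}-\delta$ and that the procedure succeeds. By the span property in Lemma~\ref{lem:fp}, each kept register is supported on eigenvalues within $\delta$ of the measured estimate. Such an eigenvalue is positive and smaller than $\sigma_{d+1}$. By (A4) it is a unique, simple eigenvalue $\sigma_j$ with $j\le d$, so the register holds exactly $\ket{\psi_j}$. Two estimates of the same eigenvalue differ by at most $2\delta$. Hence each $j\le d$ occurs exactly once.

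By the first fact, the bisection maintains $\tau_-<\sigma_d+\delta$, except with probability $\tO(d\eta)$. At the end, $\tau_+<\sigma_d+2\delta<\sigma_{d+1}-\delta$, and the second fact applies. There are $O(\log(\omega/\delta))$ runs, and each makes
\[
\tO\Big(\sum_{t=0}^{d-1}\sqrt{R/(d-t)}\Big)=\tO(\sqrt{dR})
\]
calls to $E$. Testing admissibility takes $\tO(d)$ gates, and $d\le\sigma_d/\Delta=O(T_E)$. Stage 1 therefore takes time $\tO(\sqrt{dR}\,T_E)$.

In stage 2, every estimate of $\sigma_j$ is within $2\delta$ of $\tilde\sigma_j$. Every estimate of another eigenvalue is at distance at least $\Delta-2\delta$ from it. The test for $\ket\phi$ is thus correct. Up to an error $\eta$, the vector $\Gamma\ket\phi$ equals $\va_j/(\sqrt2\,\nu)$, whose norm is at least $\beta/(8\sqrt2\,\kappa)>b$. For small $\eta$, Lemma~\ref{lem:fp} returns $\ket{\va_j}$ with error $O(\eta\kappa/\beta)$. The time is $\tO((\kappa/\beta)(T_E+\kappa_F))$ for each $j$.

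\subsection{The total complexity and comparison}\label{sec:D}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). For SR with any $\alpha\ge0$, and for GE, a quantum algorithm prepares $\ket{\va_1}\otimes\cdots\otimes\ket{\va_d}$ within trace distance $\epsilon$ in time
\begin{equation}\label{eq:main}
\tO\!\left(\Big(\sqrt{dR}+\frac{d\kappa}{\beta}\Big)T_E+\frac{d\kappa\kappa_F}{\beta}\right),
\end{equation}
where $R$ and $T_E$ are given by Eqs.~\eqref{eq:R} and \eqref{eq:TE}. The dependence on $1/\epsilon$ is polylogarithmic, and nothing is written to QRAM. In particular, if $d$, $k$, $h/\gamma$, $h/s$, $\kappa$, $1/\beta$ and $1/\Delta$ are at most $\polylog(mn)$, the time is
\[
\tO\big(\sqrt{m\rank X}\big)\le\tO\big(\min\{m,\sqrt{mn}\}\big).
\]
\end{theorem}

\begin{proof}
Add the costs of the two stages of Sec.~\ref{sec:C}. The errors from replacing phase estimation by $E$, from the encoding of $K$ and from Lemma~\ref{lem:fp} add up. Their sum is at most $\eta\polylog(1/\eta)$ times a polynomial in the parameters. An inverse-polynomial choice of $\eta$ makes it smaller than $\epsilon$ and changes only the factors hidden in $\tO$. The last claim follows from Eqs.~\eqref{eq:R} and \eqref{eq:omega}.
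\end{proof}

We now evaluate Eq.~\eqref{eq:main} in the setting of \cite{Pan}. There $r$ and the precision of the distance test are constants, and $|Q_i|=\Theta(k)$. Their matrix inversion requires $\one$ to lie in the range of $C_i$. Let $\epsilon_0$ be the least distance between data points, and let $\kappa_C$ bound the ratio $\lambda_{\max}/\lambda_{\min}$ of the nonzero eigenvalues of each $C_i$.

Adding $r^2\one\one^T$ preserves the range of $C_i$, and $\lambda_{\max}\ge\epsilon_0^2$. So we can take $s^2=\epsilon_0^2/\kappa_C$. Also
\[
\|W_i\|^2\le\frac{1}{\lambda_{\min}\,\one^TC_i^+\one}\le\frac{\kappa_C}{|Q_i|},
\]
which gives $\omega=O(\sqrt{\kappa_C})$.

Two further conditions are implicit in \cite{Pan}. The singular values are told apart by estimates of precision $\epsilon$, which requires $\Delta=\Omega(\epsilon)$. The regression is taken to succeed with amplitude $\Omega(1/\kappa)$, which treats $\z_j$ as lying in the column space of $X$, that is, $\beta=1$. Our time for SR then becomes
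\[
\tO\Big(\frac h\epsilon\big(\sqrt{dR}+d\kappa\big)\Big(\sqrt{mk\kappa_C}+\frac{k^2\kappa_C}{\epsilon_0^2}\Big)+d\kappa^2\sqrt m\Big).
\]
Since $R\le m$, every term is bounded by the second term of Eq.~\eqref{eq:pan} alone. The term $m^{3/2}$ is thus removed with no loss in any other parameter. The remaining factor $1/\epsilon$ stands for $1/\Delta$ and does not grow when a more accurate output is requested. Table~\ref{tab} summarizes the dependence on $m$.

\begin{table}[htb]
\caption{\label{tab}Dependence on $m$, up to logarithmic factors, when the other parameters are polylogarithmic. Ref.~\cite{Pan} treats SR. The other entries hold for SR and GE unless marked.}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & Any rank & $n=O(\log m)$\\ \hline
Pan et al.\ \cite{Pan} & $m^{3/2}$ & $m^{3/2}$\\
Theorem~\ref{thm:main} & $m$ & $\sqrt m$\\
Quantum lower bound & $m$ & $\sqrt m$ (GE)\\
Classical lower bound & $m^2$ & \\
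\end{tabular}
\end{ruledtabular}
\end{table}

\section{Lower bounds}\label{sec:lower}

The classical counterpart of the input model is \emph{sample-and-query access} \cite{Tang}. An algorithm may read entries, row norms and $\|X\|_F$. It may sample a row $i$ with probability proportional to $\|\x_i\|^2$. For a row $i$ of its choice, it may sample a column $c$ with probability proportional to $X_{ic}^2$.

\begin{theorem}\label{thm:full}
For infinitely many $m$, there are families of inputs with $d=1$, $k=2$, $\beta=1$, $\rank X=m$, and all other parameters in (A1)--(A4) absolute constants, on which the following hold. Both statements apply to GE and to SR with any $\alpha\ge0$.
\begin{enumerate}
\item[(a)] With $n=m+1$, a quantum algorithm that prepares $\ket{\va_1}$ within trace distance $1/3$ makes $\Omega(m)$ oracle calls.
\item[(b)] With $n=O(m^6)$, a classical algorithm with sample-and-query access that samples the measurement distribution of $\ket{\va_1}$ within total variation distance $1/3$ makes $\Omega(m^2)$ calls.
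\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:low}
For infinitely many $m$, there is a family of inputs to GE with $d=1$, $n=O(\log m)$, and $k$, $h/\gamma$, $h/s$, $\kappa$, $1/\Delta$ at most $\polylog m$, on which preparing $\ket{\va_1}$ within trace distance $1/3$ takes $\Omega(\sqrt m/\log m)$ quantum oracle calls.
\end{theorem}

The proofs are in Appendices~\ref{app:full} and \ref{app:low}. On these families, Theorem~\ref{thm:main} gives time $\tO(m)$ and $\tO(\sqrt m)$, respectively.

\section{Conclusion}\label{sec:end}

When the other parameters are polylogarithmic, the transformation states of NPE can be prepared in time $\tO(\sqrt{m\rank X})$, with polylogarithmic dependence on the accuracy. The worst-case quantum complexity in this regime is linear in $m$, up to logarithmic factors, whereas classical sampling algorithms need quadratically many queries. For the generalized eigenproblem in logarithmic dimension, the complexity is $\sqrt m$, again up to logarithmic factors.

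We have not shown that the bound is optimal at intermediate ranks, for SR at low rank, or in the parameters other than $m$. The encoding of $W$ also relies on the symmetry of fixed-radius neighborhoods. Whether the same time is possible for directed $k$-nearest-neighbor graphs is open.

\appendix

\section{The proof of Theorem~\ref{thm:full}}\label{app:full}

The data consist of pentagons, one of which lacks a vertex, and $\va_1$ identifies that pentagon. Linear quantum lower bounds for finding a missing or unpaired value are known \cite{BDH,BM}. Here we realize such a problem by well-conditioned NPE inputs.

\subsection{The inputs}

Let $N$ be a multiple of $4$. For $g\in[N]$ and $t\in\mathbb{Z}_5$, let the vectors $\e_{g,t}$ be orthonormal, and put
\[
\mathbf{p}_{g,t}=\e_{g,t}+\tfrac12\e_{g,t+1}.
\]
Let $f$ be a permutation of $[N]$. For $i<N$, row $i$ of $X$ is $\mathbf{p}_{f(i),0}$. The other rows are the points $\mathbf{p}_{g,t}$ with $t\neq0$, in a fixed order. Thus $m=5N-1$, and the point $\mathbf{p}_{f(N),0}$ is missing.

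Every row has squared norm $5/4$. Squared distances are $3/2$ between consecutive vertices of a pentagon and $5/2$ otherwise. Take $r=\sqrt{3/2}$, $\gamma=1/3$ and $h=2$. The neighborhood graph consists of $N-1$ five-cycles and one path on four vertices. Each $C_i$ equals $(3/2)$ or $\left(\begin{smallmatrix}3/2&1/4\\1/4&3/2\end{smallmatrix}\right)$. The weights are therefore uniform on each $Q_i$, and we can take $s=1$ and $\omega=\sqrt2$.

Up to the order of its rows, $X$ is block diagonal. Each block consists of rows of the identity plus half a cyclic shift. So $X$ has full row rank, with singular values in $[1/2,3/2]$. Hence $\kappa=3$, $\Pi=I$, and $B=D$ in both versions.

On a five-cycle, the singular values of $D$ are $1-\cos(2\pi t/5)$. The least nonzero one is $0.690\ldots$. On the path, $D$ preserves the symmetric and the antisymmetric vectors. In the natural orthonormal bases it acts on them as
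\[
\begin{pmatrix}1&-1\\-1/2&1/2\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}1&-1\\-1/2&3/2\end{pmatrix}.
\]
The squared singular values are $0$, $5/2$ and $(9\pm\sqrt{65})/4$. Thus $\sigma_1=0.484\ldots$ is simple, $\Delta=1/5$ is valid, and $\z_1$ is supported on the path. Since $K$ respects the blocks, $\va_1$ lies in the span of the vectors $\e_{f(N),t}$.

\subsection{The quantum bound}

Take the $\e_{g,t}$ to be the standard basis. Measuring $\ket{\va_1}$ reveals $f(N)$. The norms do not depend on $f$, so each oracle call can be simulated by at most two queries to the string $(f(1),\dots,f(N-1))$. An NPE algorithm therefore decides whether $f(N)\le N/2$ with probability at least $2/3$.

We use Ambainis's theorem \cite{Amb} in the following form. Suppose that a relation between yes-inputs and no-inputs gives every input at least $u$ partners, of which at most one differs from it at any given position. Then $\Omega(u)$ quantum queries are necessary.

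Let $f^i$ be $f$ with the values at $i$ and $N$ exchanged. Relate $f$ to $f^i$ whenever $f(i)$ and $f(N)$ lie in different halves of $[N]$. Each $f$ has $N/2$ partners, and the string of $f^i$ differs from that of $f$ only at position $i$. This proves (a).

\subsection{The classical bound}

Let $\Lambda=N^5$ and $n=5N\Lambda$. Label the columns by pairs $(g,t)$, uniformly at random subject to using each label $\Lambda$ times. Let $\e_{g,t}$ be the normalized indicator vector of the columns with label $(g,t)$. The parameters above are unchanged. Choose $f$ uniformly, and suppose that an algorithm makes $q\le N^2/100-N$ calls. With probability at least $2/3$, it outputs a column whose label has the form $(f(N),t)$.

\emph{Reduction to tests.} Reveal the label of a column when that column is first sampled, queried or output. Given the past, the unrevealed labels are uniformly distributed subject to the remaining counts. A new column named by the algorithm thus has a label within total variation distance $q/\Lambda$ of uniform.

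A sample from the row $\mathbf{p}_{g,t}$ has label $(g,t)$ or $(g,t+1)$, with probabilities $4/5$ and $1/5$. It is an already revealed column with probability at most $q/\Lambda$. Otherwise it is uniform among the unrevealed columns.

At a total cost of $q(q+1)/\Lambda=o(1)$ in variation distance, we may therefore make two changes. Newly named columns receive independent uniform labels, and samples always return uniform unrevealed columns.

The modified experiment can be simulated with \emph{tests} $(i,g)$, for $i<N$, that answer whether $f(i)=g$. The simulator records each label either as $(g,t)$ with $g$ known, or symbolically as $(f(i),t)$ with $i<N$. An entry of $X$ is determined by the known offsets and by whether its row and column belong to the same pentagon. This takes at most one test, because $f(i)=f(i')$ exactly when $i=i'$.

A correct output column cannot have a symbolic label, so the simulator knows its $g$. Let the simulator finish by testing $(i,g)$ for all $i<N$, and fix its random choices by averaging. For large $N$ we obtain a deterministic algorithm with at most $q'=q+N\le N^2/100$ distinct tests. For at least $3/5$ of all $f$, it tests every pair $(i,f(N))$.

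\emph{Few tests are positive.} Put $u=N/4$. The times of the first $u$ positive answers determine the run up to the last of them. They therefore determine $u$ values of $f$. The fraction of permutations with at least $u$ positive answers is at most
\[
\binom{q'}{u}\frac{(N-u)!}{N!}\le\Big(\frac{16e\,q'}{3N^2}\Big)^{u}=o(1).
\]

\emph{Switching.} Call a value $g$ \emph{heavy} for $f$ if at least $u$ tests in the run on $f$ involve $g$. Call $f$ \emph{good} if $f(N)$ is heavy and fewer than $u$ answers are positive. For large $N$, at least half of all permutations are good.

For a good $f$, stop the run at the $u$th test that involves $f(N)$. There are at least $N-1-u-(u-1)=N/2$ indices $i<N$ for which neither $(i,f(N))$ nor $(i,f(i))$ has been tested. For each such $i$, the run on $f^i$ is identical up to this point. Hence $f^i(i)=f(N)$ is heavy for $f^i$.

The map $(f,i)\mapsto(f^i,i)$ is injective, and each permutation has at most $q'/u$ heavy values. Counting pairs gives
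\[
\frac{N!}{2}\cdot\frac N2\le N!\,\frac{q'}{u}.
\]
Thus $q'\ge N^2/16$, a contradiction. This proves (b).\hfill$\square$

\section{The proof of Theorem~\ref{thm:low}}\label{app:low}

We hide a sign in the affine hull of each of many clusters. The sign determines $\va_1$, but an incomplete cluster reveals nothing about it.

\subsection{The inputs}

Let $\ell$ be large, $N=2^\ell$ and $J=10\ell$. The data points have the form $(2g,\y)$, where $g\in\{\pm1\}^\ell$ and $\y\in\mathbb{R}^{\ell+1}$. Let $\e_0,\dots,\e_\ell$ be the standard basis of the second factor.

Choose a uniform sign $\chi$. Independently for each $g$, choose signs $b_{g,1},\dots,b_{g,\ell}$ uniformly subject to their product being $\chi$. Put
\[
\mathbf{v}_{g,t}=\e_{t-1}-b_{g,t}\e_t,\qquad 1\le t\le\ell .
\]
For each $g$, the matrix $X$ has seven fixed rows. One has $\y=\e_0$, and there are two copies each with $\y=0$, $\y=\ell\e_0$ and $\y=\ell\e_\ell$. In addition, $X$ has $N\ell J$ rows $(2g,\mathbf{v}_{g,t})$, for independent uniform pairs $(g,t)$. Thus $m=N(\ell J+7)$ and $n=2\ell+1$.

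By the Chernoff bound, every pair $(g,t)$ is drawn between $2$ and $2J$ times, except with probability $2N\ell e^{-J/8}=o(1)$. Assume that this holds, and take $r=3$ and $\gamma=1$. Points with different $g$ are at distance at least $4$. For each $g$, the points with $\|\y\|\le\sqrt2$ form a clique. Every other point has its copy as its only neighbor. So (A1) holds with $k=O(\ell^2)$ and $h=O(\ell)$.

To check (A2), fix $g$. The vectors $(0,1)$, $(\e_0,1)$ and $(\mathbf{v}_{g,t},1)$ form a basis of $\mathbb{R}^{\ell+2}$. The recursion $\e_t=b_{g,t}(\e_{t-1}-\mathbf{v}_{g,t})$ expresses every standard basis vector in this basis with coefficients $O(\ell)$. The basis matrix therefore has least singular value at least $1/\poly(\ell)$.

For a point $(2g,\y_i)$ of the clique, ignore the $\ell$ zero rows of $H_i$ that belong to the first factor. Its columns are then images of these basis vectors under the map $(\y,c)\mapsto(c\y_i-\y,3c)$, whose inverse has norm $O(1)$. Selecting some columns of an invertible matrix, and then repeating columns, cannot decrease the least nonzero singular value. For points outside the cliques, $H_i$ is a single column of norm $3$. Hence we can take $s\ge1/\poly(\ell)$.

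\subsection{The bottom eigenvector}

Row $i$ of $DX$ is the residual $G_iW_i$. It vanishes for every point that has a copy. Only the points $(2g,\e_0)$ remain. The neighbors of such a point have the affine hull $\{2g\}\times\mathbf{w}_g^\perp$, where
\[
\mathbf{w}_g=(1,\ b_{g,1},\ b_{g,1}b_{g,2},\ \dots,\ \chi).
\]
Its residual is $(0,\mathbf{w}_g/(\ell+1))$. Consequently,
\[
X^TMX=\frac{N}{(\ell+1)^2}(0\oplus S),\qquad S=\frac1N\sum_g\mathbf{w}_g\mathbf{w}_g^T .
\]
The matrix $S$ annihilates $\e_0-\chi\e_\ell$, so $\rank S\le\ell$.

Put $\Sigma=X^TX/N$, $\mathbf{u}_\chi=\e_0+\chi\e_\ell$ and $c=2\ell^2+J$. The interior coordinates of $\mathbf{w}_g$ are independent uniform signs. Taking expectations given only $\chi$, we find
\begin{align*}
\mathbb{E}S&=\mathbf{u}_\chi\mathbf{u}_\chi^T+\textstyle\sum_{t=1}^{\ell-1}\e_t\e_t^T,\\
\mathbb{E}\Sigma&=\tfrac{4m}{N}I_\ell\oplus\operatorname{diag}(c+1,2J,\dots,2J,c).
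\end{align*}
Every entry of $S$ and $\Sigma$ has variance at most $\poly(\ell)/N$. For $\Sigma$, this follows by conditioning on the signs: the rows are then independent, and the conditional mean is an average of $N$ independent terms. By Chebyshev's inequality, both matrices are within $N^{-1/3}$ of their expectations in norm, with probability $1-o(1)$. In particular, $X$ has full column rank and $\kappa\le\poly(\ell)$.

The eigenvalues in Eq.~\eqref{eq:GE} are $(\ell+1)^{-2}$ times those of
\[
F=\Sigma^{-1/2}(0\oplus S)\Sigma^{-1/2}.
\]
Replacing $S$ and $\Sigma$ by their expectations changes $F$ by at most $\poly(\ell)N^{-1/3}$. The resulting matrix has exactly $\ell$ nonzero eigenvalues. One is $1/(c+1)+1/c=\Theta(\ell^{-2})$. The other $\ell-1$ equal $1/(2J)=\Theta(\ell^{-1})$.

Since $\rank F\le\ell$, the perturbation creates no further nonzero eigenvalue. Weyl's inequality gives (A4) with $\Delta\ge1/\poly(\ell)$. By the Davis--Kahan theorem, the direction of $\va_1$ is within $o(1)$ of that of $(\mathbb{E}\Sigma)^{-1}(0,\mathbf{u}_\chi)$. Hence $\ket{\va_1}$ is within $o(1)$ of $(0,\mathbf{u}_\chi)/\sqrt2$, up to a sign.

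The vectors $\mathbf{u}_{+1}$ and $\mathbf{u}_{-1}$ are orthogonal. An algorithm as in the theorem therefore finds $\chi$ with probability at least $2/3-o(1)$. The row norms are fixed, so each oracle call can be simulated by at most two queries to the string of drawn triples $(g,t,b_{g,t})$.

\subsection{The query bound}

The last ingredient is a case of sample-to-query lifting \cite{WZ,TWZ}. We include a proof, which uses Zhandry's purified oracle \cite{Zh} and the simulation of reflections by Ji, Liu and Song \cite{JLS}. Related square-root bounds are obtained by other methods in \cite{BKT,KMSS}.

\begin{lemma}\label{lem:lift}
Suppose that an algorithm makes $q$ quantum queries to a string of independent draws from an unknown distribution $p$. Its output distribution, averaged over the string, can be reproduced within total variation distance $4q/\sqrt{N+1}$ from $N$ classical samples of $p$.
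\end{lemma}

\begin{proof}
Choose independent uniform phases $\vartheta_u$ and an extra symbol $\bot$. Put
\[
\ket\psi=\sum_u\sqrt{p_u}\,e^{i\vartheta_u}\ket u,\qquad
\ket\zeta=\frac{\ket\bot-\ket\psi}{\sqrt2}.
\]
The reflection $V=I-2\ket\zeta\bra\zeta$ exchanges $\ket\bot$ and $\ket\psi$.

Queries use the cells of the string only as controls. Replacing every cell by a register in state $\ket\psi$ therefore leaves the output distribution unchanged. Now conjugate every cell by $V$. The cells start in $\ket\bot$, and a query applies $V$ to the addressed cell before and after reading it. This uses $V$ a total of $2q$ times.

Take $N$ copies of $\ket\zeta$. Replace each use of $V$ by $I-2P_{\rm sym}$, where $P_{\rm sym}$ projects the target and these copies onto their symmetric subspace. This acts correctly on the target $\ket\zeta$. For a target orthogonal to $\ket\zeta$, the projection has norm $1/\sqrt{N+1}$. Each replacement thus has error at most $2/\sqrt{N+1}$, and the errors add.

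Finally, average $(\ket\zeta\bra\zeta)^{\otimes N}$ over the phases. The result is a mixture of uniform superpositions over the orderings of a multiset. The multiset is distributed as $N$ independent draws from the equal mixture of $\bot$ and $p$. This state can be prepared from $N$ samples, without knowledge of $p$.
\end{proof}

Apply Lemma~\ref{lem:lift} with $p$ uniform on the triples $(g,t,b_{g,t})$. Among $N$ samples, some $g$ occurs at least $\ell$ times with probability at most
\[
N\binom N\ell N^{-\ell}\le\frac{2^\ell}{\ell!}=o(1).
\]
Otherwise, the distinct signs observed are independent and uniform, whatever $\chi$ is. The samples therefore determine $\chi$ with probability at most $1/2+o(1)$. Hence
\[
\frac23-o(1)\le\frac12+o(1)+\frac{4q}{\sqrt{N+1}},
\]
and $q=\Omega(\sqrt N)=\Omega(\sqrt m/\log m)$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Shor} P. W. Shor, in \emph{Proc.\ FOCS} (1994), p.~124.
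\bibitem{Grover} L. K. Grover, in \emph{Proc.\ STOC} (1996), p.~212.
\bibitem{HHL} A. W. Harrow, A. Hassidim, and S. Lloyd, Phys.\ Rev.\ Lett.\ \textbf{103}, 150502 (2009).
\bibitem{NPE} X. He, D. Cai, S. Yan, and H.-J. Zhang, Neighborhood preserving embedding, in \emph{Proc.\ ICCV} (2005).
\bibitem{LLE} S. T. Roweis and L. K. Saul, Science \textbf{290}, 2323 (2000).
\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, Nat.\ Phys.\ \textbf{10}, 631 (2014).
\bibitem{CD} I. Cong and L. Duan, New J.\ Phys.\ \textbf{18}, 073011 (2016).
\bibitem{HSLW} X. He, L. Sun, C. Lyu, and X. Wang, Quantum locally linear embedding for nonlinear dimensionality reduction, arXiv:1910.07854.
\bibitem{KL} I. Kerenidis and J. Landman, Quantum spectral clustering, arXiv:2007.00280.
\bibitem{AdW} S. Apers and R. de Wolf, Quantum speedup for graph sparsification, cut approximation and Laplacian solving, arXiv:1911.07306.
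\bibitem{QL} R. Qian and X. Li, Accelerating diffusion maps on a quantum computer: spectral filtering and Galerkin PDE solvers, arXiv:2611.25147.
\bibitem{Liang} J.-M. Liang, S.-Q. Shen, M. Li, and L. Li, Phys.\ Rev.\ A \textbf{101}, 032323 (2020).
\bibitem{Pan} S.-J. Pan, L.-C. Wan, H.-L. Liu, Y.-S. Wu, S.-J. Qin, Q.-Y. Wen, and F. Gao, Quantum algorithm for neighborhood preserving embedding, Chin.\ Phys.\ B \textbf{31}, 060304 (2022). We quote the bounds of arXiv:2110.11541.
\bibitem{Li} Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, and Q.-Y. Wen, A general quantum matrix exponential dimensionality reduction framework based on block-encoding, arXiv:2306.09606.
\bibitem{SR} D. Cai, X. He, and J. Han, Spectral regression for efficient regularized subspace learning, in \emph{Proc.\ ICCV} (2007).
\bibitem{KP} I. Kerenidis and A. Prakash, Quantum recommendation systems, in \emph{Proc.\ ITCS} (2017).
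\bibitem{AGN} J. van Apeldoorn, S. Gribling, and H. Nieuwboer, Basic quantum subroutines: finding multiple marked elements and summing numbers, Quantum \textbf{8}, 1284 (2024).
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Contemp.\ Math.\ \textbf{305}, 53 (2002).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \emph{Proc.\ STOC} (2019); full version arXiv:1806.01838.
\bibitem{LC} G. H. Low and I. L. Chuang, Quantum \textbf{3}, 163 (2019).
\bibitem{DHHM} C. D\"urr, M. Heiligman, P. H{\o}yer, and M. Mhalla, SIAM J.\ Comput.\ \textbf{35}, 1310 (2006).
\bibitem{LT} L. Lin and Y. Tong, Near-optimal ground state preparation, Quantum \textbf{4}, 372 (2020).
\bibitem{CGW} Y. Chen, A. Gily\'en, and R. de Wolf, A quantum speed-up for approximating the top eigenvectors of a matrix, arXiv:2405.14765.
\bibitem{YLC} T. J. Yoder, G. H. Low, and I. L. Chuang, Phys.\ Rev.\ Lett.\ \textbf{113}, 210501 (2014).
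\bibitem{Tang} E. Tang, A quantum-inspired classical algorithm for recommendation systems, in \emph{Proc.\ STOC} (2019).
\bibitem{BDH} H. Buhrman, C. D\"urr, M. Heiligman, P. H{\o}yer, F. Magniez, M. Santha, and R. de Wolf, Quantum algorithms for element distinctness, arXiv:quant-ph/0007016.
\bibitem{BM} P. Beame and W. Machmouchi, The quantum query complexity of AC$^0$, arXiv:1008.2422.
\bibitem{Amb} A. Ambainis, Quantum lower bounds by quantum arguments, J.\ Comput.\ Syst.\ Sci.\ \textbf{64}, 750 (2002).
\bibitem{WZ} Q. Wang and Z. Zhang, Quantum lower bounds by sample-to-query lifting, arXiv:2308.01794.
\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.
\bibitem{Zh} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, in \emph{Proc.\ CRYPTO} (2019).
\bibitem{JLS} Z. Ji, Y.-K. Liu, and F. Song, Pseudorandom quantum states, in \emph{Proc.\ CRYPTO} (2018).
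\bibitem{BKT} M. Bun, R. Kothari, and J. Thaler, The polynomial method strikes back, arXiv:1710.09079.
\bibitem{KMSS} C. Kayal, F. Magniez, S. Sen, and D. Szab\'o, Quantum query lower bounds from classical moment matching, arXiv:2611.05117.
\end{thebibliography}

\end{document}
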